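# Unconditional Lower Bounds for Approximating Higher-Dimensional Potential Heuristics

Claude

*Autonomous unpublished manuscript*

## Abstract

A potential heuristic of dimension $k$ adds up weights of conjunctions of at most $k$ facts. The best admissible and consistent heuristic of dimension 2 is given by a linear program with quadratically many constraints, and earlier work expected much cheaper approximations. We show that in the worst case there are none. Fix constants $K\ge k\ge2$ and $\varepsilon>0$. On tasks of size $N$, no deterministic multi-tape Turing machine can tell in time $O(N^{k-\varepsilon})$ whether dimension $k$ is perfect in the initial state or dimension $K$ is blind. This holds already for tasks where the known linear program has $O(N^k)$ constraints. We also construct tasks where dimension $k$ is perfect, but any positive estimate of dimension $K$ needs almost as many features as there are of size $k$, with exponentially large weights. Finally, if the dimension is part of the input, deciding whether a positive estimate exists is EXPTIME-complete, even for tasks with binary variables and a one-step optimal plan. None of the results needs a complexity assumption.

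## Introduction

Potential heuristics (Pommerening et al. 2015) estimate the goal distance of a state by adding up the weights of the features that hold in it. A feature is a conjunction of facts, and the size of the largest feature is the *dimension* of the heuristic. The best admissible and consistent weights for a given state are the solution of a linear program (LP).

Pommerening, Helmert, and Bonet (2017), PHB in the following, show that this LP can be written with quadratically many constraints for dimension 2. In higher dimensions it stays polynomial if their *context-dependency graphs* have bounded treewidth. The resulting heuristics are accurate but expensive. PHB expect that smaller approximations exist, and they suggest looking for good subsets of features. Steinmetz and Hoffmann (2018) and Fišer and Steinmetz (2024) develop heuristics over selected conjunctions.

Known lower bounds do not say how far this can go. PHB prove that checking the consistency of a *given* three-dimensional heuristic is coNP-complete, which leaves the polynomial cases untouched. Treewidth-based lower bounds on LP size (Aboulker et al. 2019; Faenza, Muñoz, and Pokutta 2022) concern descriptions of whole polytopes, not the computation of one value. The results of Helmert et al. (2022) on the complexity of synthesis and of Dold and Helmert (2024) on the required dimension concern satisficing search.

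In this paper we prove three lower bounds for admissible and consistent potential heuristics. The first two hold for all constants $K\ge k\ge2$.

- **Size.** There are tasks with $O(d)$ facts and operators where dimension $k$ is perfect in the initial state, but every heuristic of dimension at most $K$ with a positive value there has $\Omega(d^k/\log d)$ features. Their weights are exponential in $d^k$ relative to that value.
- **Time in fixed dimension.** Deterministic multi-tape Turing machines cannot distinguish "dimension $k$ is perfect" from "dimension $K$ is blind" in time $O(N^k/\log^cN)$, for some constant $c$. The LP of PHB has $O(N^k)$ constraints on the hard tasks. In particular, these machines cannot approximate the two-dimensional heuristic within any factor in time $O(N^{2-\varepsilon})$.
- **Time in unbounded dimension.** With $n$ binary variables, it is EXPTIME-hard to distinguish "dimension $n^\varepsilon$ is perfect" from "dimension $n/115$ is blind", for every fixed $0<\varepsilon<1$. Optimal planning itself is only PSPACE-complete (Bäckström and Nebel 1995).

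Deriving unconditional bounds from alternation and the time hierarchy goes back to Adachi, Iwata, and Kasai (1984). They obtain the exponent $(k-1)/4-\varepsilon$ for a game with $k$ pebbles, and Berkholz (2013) obtains $(k-2)/12-\varepsilon$ for $k$-consistency. A superlinear bound for $k=2$ does not tolerate such losses, so both of our simulation steps preserve the exponent exactly.

After fixing notation, we construct a gadget on which potential heuristics cannot take the minimum of two atomic ones. We use it to make the best heuristic evaluate an alternating computation. We then derive the three bounds and relate them to cost partitioning.

## Background

We consider SAS$^+$ tasks $\Pi=\langle\mathcal V,\mathcal O,s_{\mathrm I},s_\star\rangle$ in transition normal form (Pommerening and Helmert 2015). Variables have finite domains, and a *fact* assigns a value to one variable. An operator $o$ has a non-negative integer cost, and its precondition and effect assign values to the same set of variables. We say that $o$ *mentions* these variables. There is one initial state $s_{\mathrm I}$ and one goal state $s_\star$, and $h^*$ denotes the cost of an optimal plan. The *size* $N$ of a task is the length of an encoding that lists its facts and operators.

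A *potential* of dimension at most $k$ is a function
$$\varphi(s)=\sum_f w(f)\,[s\models f],$$
where $f$ ranges over sets of at most $k$ facts and the weights are real. It is *goal-aware* if $\varphi(s_\star)\le0$. It is *consistent* if $\varphi(s)\le \mathit{cost}(o)+\varphi(s')$ for all transitions $s\xrightarrow{o}s'$, reachable or not. We call it *valid* if it has both properties, which is the same as being admissible and consistent. A function is *monotone* if it never decreases along a transition. If all costs are 0, monotonicity is consistency.

Let $h_k$ be the supremum of $\varphi(s_{\mathrm I})$ over valid potentials of dimension at most $k$. Then $0\le h_1\le h_2\le\dots\le h^*$. Dimension $k$ is *perfect* if $h_k=h^*$ and *blind* if $h_k=0$.

For $k\le K$, the problem $\mathrm{Gap}(k,K)$ is the following. We are given a task with $h^*=1$ and the promise that $h_k=1$ or $h_K=0$, and must decide which case holds. Any algorithm whose output is at most $h_K$, and is positive whenever $h_k$ is, solves this problem. Lower bounds for it therefore cover all approximation factors, and also methods that add features of size up to $K$.

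The *context-dependency graph* of an operator $o$ connects two variables that $o$ does not mention if they occur in a feature together with a variable that $o$ mentions. If these graphs have treewidth at most $w$, there are $n$ variables, and domains have size at most $d$, then PHB describe the valid weights with $O(nd^{w+1})$ constraints per operator. For dimension 2 they use one constraint per operator and at most one per pair of an operator and a fact, so $O(N^2)$ in total.

We use two results from complexity theory. By the time hierarchy theorem (Hennie and Stearns 1966), for each $k\ge2$ some language can be decided by a deterministic multi-tape Turing machine in time $O(m^k)$, but by none in time $O(m^k/\log^2m)$. Here $m$ is the input length. Alternating polynomial space equals EXPTIME (Chandra, Kozen, and Stockmeyer 1981).

## Minima of Atomic Potentials

Sums of monotone potentials are monotone potentials of the same dimension. In this section we show that the minimum of two one-dimensional potentials can be out of reach even for a linear dimension.

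### Signs of Polynomials

Minsky and Papert (1969) discovered that intersections of two halfspaces need polynomials of unbounded degree. Improving on O'Donnell and Servedio (2010), Sherstov (2013) proved the tight logarithmic bound for two majorities. We need a variant of this bound. We give a direct proof that looks for a point where one monomial outweighs all others, a situation called lopsidedness by Purbhoo (2008).

**Proposition 1.** *Let $P\ne0$ be a real polynomial in two variables of degree at most $K\ge 1$ in each. There are integers $1\le x,y\le 8^{6K+1}$ with*
$$P(x,y)\,P(-x,y)\,P(x,-y)\,P(-x,-y)>0.$$

**Proof:** Write $P=\sum c_{uv}x^uy^v$ and let $L=3K+1$. The *leader* at a grid point $(i,j)\in\{0,\dots,L\}^2$ is the lexicographically first pair $(u,v)$ that maximizes the term $|c_{uv}|64^{ui+vj}$.

Suppose $(u,v)$ leads at $(i,j)$ and $(u',v')$ leads at $(i+1,j)$. The ratio of the term of $(u',v')$ to that of $(u,v)$ is at most 1 at the first point and at least 1 at the second. Between them it is multiplied by $64^{u'-u}$, so $u'\ge u$. If $u'=u$, the terms tie at both points, and the two leaders are equal. The leader thus changes at most $K$ times along each row. The same argument with $v$ applies to each column.

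Of the $L^2$ unit squares, at most $3KL<L^2$ have a change on their bottom, top or left side. Hence some square, with lower left corner $(i,j)$, has the same leader $(u,v)$ at all four corners. Set $x=8\cdot64^i$ and $y=8\cdot64^j$. Both are at most $8^{2L-1}=8^{6K+1}$.

For another pair $(u',v')$, comparing the terms at the corner $(i+[u'>u],\,j+[v'>v])$ gives
$$|c_{u'v'}|x^{u'}y^{v'}\le 8^{-|u'-u|-|v'-v|}\,|c_{uv}|x^uy^v .$$
These factors sum to at most $(9/7)^2-1<1$. At each of the four points $(\pm x,\pm y)$, the polynomial is therefore nonzero and has the sign of its monomial $(u,v)$. The product of these four signs is positive. □

### Two Counters

Fix $K\ge1$ and let $R=2^{18K+4}$. A *counter* has binary variables $B_0,\dots,B_{18K+4}$ and $U_0,\dots,U_K$. Its *value* is
$$-R+\sum_i2^iB_i+\sum_jU_j .$$
For each $i$, an *increment* operator changes $(B_i,\dots,B_0)$ from $01\dots1$ to $10\dots0$. For each $i$ and $j$, an *exchange* operator does the same and also changes $U_j$ from 1 to 0. The inverse of each exchange is an operator as well. Increments raise the value by 1, and exchanges preserve it.

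The *gadget* consists of two independent counters with values $\alpha$ and $\beta$. It has $38K+12$ variables and $O(K^2)$ operators. For $-R\le a,b<R$, let $z_{a,b}$ be the state with $\alpha=a$, $\beta=b$ and all $U$-variables 0. We single out the *entry* $e=z_{1,1}$ and the *exits* $g_0=z_{0,R-1}$ and $g_1=z_{R-1,0}$.

Both $\alpha$ and $\beta$ are monotone potentials of dimension 1. Their minimum is 1 at the entry and 0 at both exits, so no exit is reachable from the entry. Potentials of dimension $K$ cannot show this for both exits at once.

**Proposition 2.** *Every monotone potential $\psi$ of dimension at most $K$ on the gadget satisfies $2\psi(e)\le\psi(g_0)+\psi(g_1)$.*

**Proof:** Let $G(a,b)=\psi(z_{a,b})$. Because of the increments, $G$ is non-decreasing in each argument. A state with values $a,b<R$ can reach $z_{a,b}$ by exchanges and can be reached from it. So $\psi$ equals $G(a,b)$ on all such states.

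Take $a\le R-K-2$, start from $z_{a,b}$, and vary $U_0,\dots,U_K$ in the first counter. Every feature omits one of these $K+1$ variables. The sum of $(-1)^{U_0+\dots+U_K}\psi$ over the resulting states therefore vanishes, which means
$$\sum_{j=0}^{K+1}(-1)^j\binom{K+1}{j}G(a+j,b)=0 .$$
Hence $G(\cdot,b)$ is a polynomial of degree at most $K$ on its range, and so is $G(a,\cdot)$ by symmetry. By interpolation, $G$ agrees with a polynomial of degree at most $K$ in each variable.

Now let $P(a,b)=G(a,b)+G(b,a)-\psi(g_0)-\psi(g_1)$. It is non-decreasing in each argument on $\{-R,\dots,R-1\}^2$, and $P(0,R-1)=P(R-1,0)=0$. So $P\le0$ on this grid whenever an argument is at most 0.

If the claim fails, then $P(1,1)>0$, and $P>0$ on the grid whenever both arguments are positive. For all integers $1\le x,y\le R/2=8^{6K+1}$, the product in Proposition 1 then has one positive and three non-positive factors. This is a contradiction. □

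## Simulating Alternation

Operators let a task choose *one* successor. The gadget lets the heuristic depend on *both* of two successors. We now build a computation model from these two possibilities, chosen so that its width becomes exactly the dimension.

### Networks

A *network* of width $k$ has $k$ components. The *local state* $(q_i,a_i)$ of component $i$ consists of a public value from a finite set $Q$ and a private value from a finite set $D$. A *configuration* assigns a local state to each component. One configuration is *initial*, and one is the *target*.

A *rule* specifies the public values of all components, a non-empty set of *active* components, and the private values of the active components. It *applies* to all configurations with these values. There are two kinds of rules:

- A *move* gives new local states to its active components and produces one successor.
- A *fork* has component 1 as its only active component. It gives two new local states for this component and produces two successors $c^0$ and $c^1$.

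The *winning* configurations form the least set that contains the target and every configuration to which some rule applies whose successors are all winning. The others are *losing*. A network *accepts* if its initial configuration is winning. It is *terminating* if the successor relation has no cycle among the configurations reachable from the initial one.

### Constructing the Task

Let $\Gamma$ be a terminating network of width $k$, and let $K\ge k$. We first add a fresh private value and use it in component 1 to form a new initial configuration $c_{\mathrm I}$. We add a fork from $c_{\mathrm I}$ whose successors are both the old initial configuration. This preserves acceptance and termination, and no other rule applies to $c_{\mathrm I}$. Let $F$ be the resulting set of forks.

The task $\Pi(\Gamma,K)$ has the following variables:

- $X_{i,q}$ with domain $D\cup\{\bot\}$, for each component $i$ and each $q\in Q$;
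- $Z_j$ with domain $(F\times\{0,1\})\cup\{\bot\}$, for each gadget variable $j$.

*Group* $i$ consists of the variables $X_{i,q}$, and group 1 also contains all $Z_j$. We encode the local state $(q,a)$ of component $i$ by setting $X_{i,q}=a$ and the rest of the group to $\bot$. The state that encodes a configuration $c$ is written $\bar c$. For a fork $r$ and a gadget state $z$, the assignment $\langle r,z\rangle$ to group 1 sets each $Z_j$ to $(r,z_j)$ and each $X_{1,q}$ to $\bot$.

Consider a rule $r$ with public values $q_1,\dots,q_k$. Its *frame* requires, for every inactive component $i$, that all variables of group $i$ except $X_{i,q_i}$ are $\bot$. An operator can thus test the public value of a component without mentioning its private value. All operators for $r$ have cost 0 and contain the frame in their precondition and effect.

- A move has one operator. It changes the active groups from the encodings of the old local states to those of the new ones.
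- A fork $r$ has three kinds of operators.
  - The *entry operator* changes group 1 from the encoding of the old local state to $\langle r,e\rangle$.
  - For $b\in\{0,1\}$, an *exit operator* changes group 1 from $\langle r,g_b\rangle$ to the encoding of the local state in successor $c^b$.
  - The *inner operators* are copies of the gadget operators, with each value $b$ replaced by $(r,b)$. They also require $X_{1,q}=\bot$ for all $q$.

The initial state is $\bar c_{\mathrm I}$, and the goal state encodes the target. Finally, a *shortcut* operator of cost 1 leads from the initial state to the goal state.

A path of cost 0 from the initial state must begin by entering the gadget of the new fork. From there it can only use inner operators of that fork, because no exit is reachable from $e$. Hence $h^*=1$, and the shortcut alone is an optimal plan.

### Accepting Networks

**Proposition 3.** *Let $\varphi$ be a goal-aware potential of dimension at most $K$ for $\Pi(\Gamma,K)$ that does not decrease along any operator other than the shortcut.*

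1. *If a move leads from $c$ to $c'$, then $\varphi(\bar c)\le\varphi(\bar c')$.*
2. *If a fork leads from $c$ to $c^0$ and $c^1$, then $2\varphi(\bar c)\le\varphi(\bar c^0)+\varphi(\bar c^1)$.*
3. *If $c$ is winning, then $\varphi(\bar c)\le0$.*

**Proof:** In the first case, the operator of the move leads from $\bar c$ to $\bar c'$.

For a fork $r$, let $\psi(z)$ be the potential of the state obtained from $\bar c$ by setting group 1 to $\langle r,z\rangle$. This is a potential of dimension at most $K$ on the gadget, and the inner operators make it monotone. The entry and exit operators give $\varphi(\bar c)\le\psi(e)$ and $\psi(g_b)\le\varphi(\bar c^b)$. The second claim now follows from Proposition 2.

The third claim follows from goal-awareness and the first two by induction over the definition of winning. □

Every valid potential of dimension at most $K$ meets these assumptions. So $h_K=0$ if $\Gamma$ accepts.

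### Rejecting Networks

Assume now that $c_{\mathrm I}$ is losing. We construct a valid potential of dimension $k$ with initial value 1.

For a reachable losing configuration $c$, let $v(c)=R^t$, where $t$ is the length of a longest successor path from $c_{\mathrm I}$ to $c$. This is well-defined because $\Gamma$ is terminating. For all other configurations let $v(c)=0$. Then $v(c_{\mathrm I})=1$, and $v$ is 0 at the target.

Every rule that applies to a configuration $c$ has a successor $c'$ with
$$v(c')\ge R\,v(c).\tag{1}$$
This is trivial if $v(c)=0$. Otherwise $c$ is reachable and losing, so the rule has a losing successor, and a longer path leads to it.

Let $r$ be a fork that applies to $c$. If $c^1$ satisfies (1), we select the counter $\alpha$, and otherwise we select $\beta$. Call the selected function $\theta$. We have $\alpha(g_0)=\beta(g_1)=0$ and $\alpha(g_1)=\beta(g_0)=R-1$, so in both cases
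$$\theta(e)=1\qquad\text{and}\qquad v(c)\,\theta(g_b)\le v(c^b)\ \text{ for } b\in\{0,1\}.\tag{2}$$
Write $\theta(z)=\sum_j\theta_j(z_j)$, absorbing the constant into one summand, and let
$$\mu_{r,c}(s)=\sum_j\sum_{b\in\{0,1\}}\theta_j(b)\,\big[s[Z_j]=(r,b)\big].$$
If component $i$ has local state $(q_i,a_i)$ in $c$, let $\chi_{i,c}(s)=\big[s[X_{i,q_i}]=a_i\big]$. We define
$$\varphi(s)=\sum_c v(c)\Big(\chi_{1,c}(s)+\sum_{r\in F\text{ applies to }c}\mu_{r,c}(s)\Big)\prod_{i=2}^k\chi_{i,c}(s).\tag{3}$$
Each feature of $\varphi$ consists of one fact from each group, and none of these facts has the value $\bot$. So the dimension is $k$. Moreover $\varphi(\bar c)=v(c)$, which gives goal-awareness, the initial value 1, and consistency for the shortcut.

It remains to check the other operators in *all* states. Let an operator for rule $r$ be applicable in $s$. By the frame, each inactive group is either entirely $\bot$ or encodes a local state with the public value required by $r$. If some inactive group is entirely $\bot$, then $\varphi$ is 0 before and after the operator. Otherwise, the inactive groups and the rule determine a unique configuration $c$ to which $r$ applies, and there are four cases.

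- The operator of a move changes $\varphi$ from $v(c)$ to $v(c')$. This is no decrease by (1).
- An entry operator changes $\varphi$ from $v(c)$ to $v(c)\theta(e)=v(c)$.
- An exit operator changes $\varphi$ from $v(c)\theta(g_b)$ to $v(c^b)$. This is no decrease by (2).
- An inner operator affects only the summand of (3) for $r$ and $c$. It changes $\mu_{r,c}$ by the amount by which the gadget operator changes $\theta$, which is 0 or 1. The values of the $Z_j$ it does not mention play no role.

Thus $\varphi$ is valid, and we have proved the following result.

**Theorem 1.** *Let $\Gamma$ be a terminating network of width $k$ and $K\ge k$. The task $\Pi(\Gamma,K)$ has $h^*=1$. If $\Gamma$ accepts, then $h_K=0$. Otherwise $h_k=1$.*

For constant $K$, we first replace the gadget operators by one operator per gadget transition, mentioning all gadget variables. This costs a constant factor and leaves the proofs unchanged. Each operator of $\Pi(\Gamma,K)$ then mentions all but at most $k-1$ variables. For $k\ge2$ and any feature set, all context-dependency graphs therefore have treewidth at most $k-2$. Since $n|\mathcal O|=O(N)$ for these tasks, the LP of PHB has $O(N^k)$ constraints.

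### Register Machines

For constant $k$, it is convenient to program with a central control. A *register machine* has a set $Q$ of control states and $k$ registers with values in a set $D$ that contains a value 0. It has two kinds of instructions:

- A *step* $(q,i,a)\to(q',a')$ applies in control state $q$ if register $i$ holds $a$. It changes the control state to $q'$ and the register to $a'$.
- A *fork* $q\to(q^0,q^1)$ has two successors that differ from the current configuration only in the control state.

All configurations with a designated control state $q_\star$ are winning, and no instruction applies to them. Winning, acceptance and termination are otherwise defined as for networks.

Storing the control in a component of its own would raise the dimension to $k+1$. We distribute it over the components instead.

First add control states and steps that lead from $q_\star$ to a state *clean* while setting the registers to 0 one after another. Also add a state *done*. Identify the enlarged control set with a cyclic group, and use it as the set of public values. A network configuration represents the machine configuration with control state $q_1+\dots+q_k$ and registers $a_1,\dots,a_k$.

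- For every vector of public values with sum $q$, a step $(q,i,a)\to(q',a')$ becomes a move that changes component $i$ from $(q_i,a)$ to $(q_i+q'-q,a')$.
- For every such vector and every private value of component 1, a fork $q\to(q^0,q^1)$ becomes a network fork that adds $q^0-q$ or $q^1-q$ to $q_1$.
- For every vector with sum *clean*, a move with all components active and all private values 0 leads to the target. The target is a fixed configuration with sum *done*.

Apart from the final moves, the rules that apply to a network configuration correspond exactly to the instructions that apply to the configuration it represents. Acceptance and termination are therefore preserved. Each instruction is translated separately, and a machine has at most $|Q|^3$ forks. Together with Theorem 1, this gives:

**Corollary 1.** *Fix $K\ge k\ge2$. A terminating machine with $k$ registers and $I$ instructions can be translated into an instance of $\mathrm{Gap}(k,K)$ that is blind iff the machine accepts. The task has $O(|Q|)$ variables and $(I+|D|)\,|Q|^{O(1)}$ facts and operators. Its context-dependency graphs have treewidth at most $k-2$. The translation takes time linear in this size, up to logarithmic factors.*

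## Size of Informative Heuristics

We first ask whether a small set of well-chosen features can replace the full set. The idea is to pass through $d^k$ forks, each of which forces the potential to double.

Consider the register machine with $D=\{0,\dots,d-1\}$ and control states $f$, $q_\star$ and $\mathit{inc}_1,\dots,\mathit{inc}_{k+1}$. It starts in $f$ with all registers 0, and its only fork is $f\to(q_\star,\mathit{inc}_1)$. In state $\mathit{inc}_i$ with $i\le k$, it increments register $i$ and returns to $f$ if this register is below $d-1$. Otherwise it sets the register to 0 and goes to $\mathit{inc}_{i+1}$. No instruction applies in $\mathit{inc}_{k+1}$.

This machine terminates and rejects. Corollary 1 gives a task with $O(1)$ variables, $O(d)$ facts and operators, and $h_k=1$.

Let $\varphi$ be valid, of dimension at most $K$, and with $\eta=\varphi(s_{\mathrm I})>0$. Following the second successor of every fork, we meet $T=d^k$ network configurations with control state $f$. Let $v_0,\dots,v_{T-1}$ be their potentials. The first successor of each of them is winning, so Proposition 3 yields
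$$v_0\ge\eta\qquad\text{and}\qquad v_{t+1}\ge2v_t .$$

Call a feature *heavy* if $|w(f)|\ge2^{T/3}\eta$, and let $u_t$ be the contribution of the heavy features to $v_t$. Only constantly many features hold in a state, so $|u_t-v_t|=O(2^{T/3}\eta)$. For large $d$ and $t\ge T/2$, this difference is at most $v_t/4$. For such $t$ we get
$$u_{t+2}\ge\tfrac34v_{t+2}\ge3v_t>2u_t>0 .$$

There are $M\ge T/4-1$ even indices $t$ with $T/2\le t<T$. The corresponding numbers $u_t$ more than double from one to the next, so their $2^M$ subset sums are distinct. Each subset sum is a combination of the heavy weights with coefficients in $\{0,\dots,M\}$. If there are $H$ heavy features, then $(M+1)^H\ge2^M$, and so $H\ge M/\log_2(M+1)$. (A related bound on geometrically decreasing subset sums is due to Goemans; see Radzik 1998.)

**Theorem 2.** *Fix $K\ge k\ge2$. For all large $d$ there is a task with $O(1)$ variables, $O(d)$ facts and operators, and $h_k=h^*=1$ that has the following property. Every valid potential $\varphi$ of dimension at most $K$ with $\varphi(s_{\mathrm I})>0$ has $\Omega(d^k/\log d)$ features whose weights have absolute value at least $2^{d^k/3}\varphi(s_{\mathrm I})$.*

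The bound on the number of features is tight up to the logarithm, since these tasks have only $O(d^k)$ features of size at most $k$.

The same holds for the total length of the weights in positional binary notation. Any constant-factor approximation needs $\Omega(d^{2k}/\log d)$ digits. The perfect potential (3) has integer weights with $O(d^k)$ digits each, and so $O(d^{2k})$ digits in total. For binary features, the weights of a good heuristic can thus have almost *quartic* length in the size of the task. In the satisficing setting, Dold and Helmert (2026) give an upper bound on representation size that is polynomial in the number of features.

## Time to Approximate the Heuristic Value

Theorem 2 limits methods that write down a potential. We now turn to arbitrary algorithms that only have to estimate its value.

### Fixed Dimension

Fix $K\ge k\ge2$ and a deterministic multi-tape Turing machine that runs in time $O(m^k)$. We simulate it on an input $x$ of length $m$ with $k$ registers that each take only $O(m\log m)$ values.

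The usual alternating simulation stores a time and a tape position, which needs twice as many bits as we can afford. We use the observation that a cell far from the head is only needed at a coarse resolution in time. The same observation underlies the simulations of Hennie and Stearns (1966) and Pippenger and Fischer (1979). The use of recursion with a small memory follows Cook (1971).

**Setup.** Tapes are two-way infinite, all heads start on cell 0, and $x$ occupies cells $1,\dots,m$ of the first tape. After halting, the machine idles. Choose $\ell=\log_2m+O(1)$ such that $m<2^\ell$ and the machine halts before step $T=2^{k\ell-4}$. Steps are numbered from 0, and $\pi_\tau(t)$ is the position of head $\tau$ at the start of step $t$. We compute three functions recursively:

- $\mathrm{Trans}(t)$ is the transition executed in step $t$.
- $\mathrm{Pos}_\tau(t,i)$ is bit $i$ of $\pi_\tau(t)$ in two's complement, for $i<k\ell$.
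- $\mathrm{Cell}_\tau(t,p)$ is the content of cell $\pi_\tau(t)+p$ at the end of step $t$.

The program has two arrays of $k\ell$ bits. The first holds $t$. The second holds $p$ in two's complement in its lowest $\lambda$ positions and is 0 elsewhere. The length $\lambda$, bit indices, carries and the program counter belong to the control, which has $\ell^{O(1)}$ states. A call works on a copy of the arrays and returns a value from a fixed finite set.

**Procedures.** $\mathrm{Trans}$ returns the first transition if $t=0$. This is a constant because all scanned cells are blank. Otherwise it clears the second array, decrements $t$ and calls $\mathrm{Trans}$. For each tape $\tau$, it then sets $p\in\{-1,0,1\}$ to the head movement of the returned transition, with $\lambda=3$, and calls $\mathrm{Cell}_\tau$. The new state of the returned transition and the returned symbols determine the result.

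$\mathrm{Pos}_\tau$ returns 0 if $t=0$. Otherwise it clears the second array, decrements $t$ and calls $\mathrm{Trans}$ to obtain the head movement. It adds this movement to bits $0,\dots,i$ of the previous position. It obtains these bits one at a time by calls to $\mathrm{Pos}_\tau$, keeps only the carry, and returns the last bit of the sum.

$\mathrm{Cell}_\tau$ is only called when $\lambda\ge3$ and $2^{\lambda-3}$ divides $t$. It aborts unless $|p|<2^{\lambda-1}$ and $|p|\le T$. If $p=0$, it calls $\mathrm{Trans}$ and returns the symbol written on tape $\tau$. If $p\neq 0$ and $t=0$, it returns the initial content of cell $p$. Otherwise, let $j=\lfloor\log_2|p|\rfloor$, and let $t'$ be the largest multiple of $2^j$ below $t$. The procedure continues as follows.

1. Change the length of $p$ to $j+3$.
2. Add $\pi_\tau(t)$ to $p$ modulo $2^{j+3}$, bit by bit, using calls to $\mathrm{Pos}_\tau$.
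3. Replace $t$ by $t'$.
4. Subtract $\pi_\tau(t')$ from $p$ in the same way.
5. Call $\mathrm{Cell}_\tau$ and return its result.

The main program starts with $t=T$, calls $\mathrm{Trans}$, and returns whether the Turing machine is in its accepting state.

**Correctness.** The only case that needs an argument is the last case of $\mathrm{Cell}_\tau$. For $t'<u\le t$ we have
$$|\pi_\tau(u)-\pi_\tau(t)|\le t-u<2^j\le|p|,$$
so step $u$ does not write to the requested cell. The cell thus has the same content at the end of steps $t'$ and $t$.

Its new offset $p'=p+\pi_\tau(t)-\pi_\tau(t')$ satisfies $|p'|<2^{j+1}+2^j<2^{j+2}$. The modular arithmetic therefore produces exactly $p'$. Every requested cell is a head position at some time up to $T$, so all offsets have absolute value at most $T$. Hence the program never aborts if calls return correct values.

**Memory.** We claim the following invariant, *whatever values the calls return*:

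> If position $i$ of the first array and position $i'$ of the second both hold a 1, then $i'\le i+3$.

$\mathrm{Trans}$ and $\mathrm{Pos}$ clear the second array before changing $t$ and afterwards use at most its positions 0 to 2.

When $\mathrm{Cell}$ starts, $t$ has no 1 below position $\lambda-3$. The abort test ensures $j\le\lambda-2$, and also $j+3<k\ell$, so the new length fits into the array. Line 1 only uses positions up to $\lambda$ of the second array and preserves the invariant.

From then on, the second array is 0 above position $j+2$, and $t$ has no 1 below position $j-1$. Line 3 clears bit $j-1$ of $t$ if this bit exists and is set, and subtracts $2^j$ otherwise. It never writes below position $j-1$. Finally, $2^j$ divides $t'$, as the call in line 5 requires. This proves the claim.

Split the $k\ell$ positions into $k$ blocks of length $\ell$, and let register $i$ hold block $i$ of *both* arrays. Let $D$ be the set of block contents that satisfy the invariant. There are $2^\ell$ of them whose first half is 0. If the lowest 1 of the first half is at position $i$, there are at most $2^{\ell-1-i}\cdot2^{i+4}$. Therefore
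$$|D|\le(\ell+1)2^{\ell+3}=O(m\log m).$$

Apart from calls and input access, the program only reads and writes single bits and updates its control. These actions are steps of a register machine. To read the initial content of cell $p$, the program first checks that $\tau$ is the first tape and $0<p<2^\ell$, and returns a blank otherwise. One step then reads $p$ from register 1 and stores the content of that cell in the control. These are the only instructions that depend on the symbols of $x$.

**Replacing calls by forks.** We extend the control by a *claim* $y$ about the value that the current procedure will return. At a call, a step chooses any possible return value $y'$, and a fork follows. One successor starts the called procedure with claim $y'$. The other resumes the caller with claim $y$ as if $y'$ had been returned. Returning the claimed value leads to $q_\star$. After returning another value or aborting, no instruction applies. The main program starts with the claim that $x$ is accepted.

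Each procedure takes finitely many steps, whatever values it receives. Each call made by one of the three procedures either decreases $t$ or goes from $\mathrm{Cell}$ to $\mathrm{Trans}$ or $\mathrm{Pos}$. So the register machine is terminating. By induction along its successor relation, a reachable program configuration with claim $y$ is winning iff the actual run of the procedure from there returns $y$. Hence the register machine accepts iff $x$ is accepted.

**The reduction.** The register machine has $m\log^{O(1)}m$ instructions. A multi-tape Turing machine can list them in time $m\log^{O(1)}m$ by enumerating control states and register values. For the input steps, it enumerates $p$ in increasing order and scans $x$ once per control state. By Corollary 1, we obtain an instance of $\mathrm{Gap}(k,K)$ in time $O(m\log^bm)$ for some constant $b$, and its size $N$ obeys the same bound.

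Apply this to a language decidable in time $O(m^k)$ but not in time $O(m^k/\log^2m)$. An algorithm for $\mathrm{Gap}(k,K)$ with run time $O(N^k/\log^{bk+2}N)$ would decide this language in time $O(m^k/\log^2m)$, which is impossible.

**Theorem 3.** *Fix $K\ge k\ge2$. Every language that a deterministic multi-tape Turing machine decides in time $O(m^k)$ reduces to $\mathrm{Gap}(k,K)$ in time $m\log^{O(1)}m$. There is a constant $c$ such that no such machine solves $\mathrm{Gap}(k,K)$ in time $O(N^k/\log^cN)$. This holds even for tasks whose context-dependency graphs have treewidth at most $k-2$ for every feature set.*

Up to logarithmic factors, the number of constraints in the LP of PHB is thus a worst-case lower bound on the time to extract any positive estimate. The unconditional statement is about Turing machines. On a random-access machine, a run time of $O(N^{k-\varepsilon})$ would give a polynomial speed-up for every language in the first sentence of the theorem.

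### Unbounded Dimension

If $k$ is part of the input, the LP with one variable per feature and one constraint per transition has at most exponential size. So $h_k$ can be computed in exponential time.

For hardness, take a one-tape alternating Turing machine that decides an EXPTIME-complete language in polynomial space $S$. By standard normalizations, all its computation paths halt, universal configurations have exactly two successors, and there is a single accepting halting configuration.

We build a network of width $k=S+2$ with a single public value. Component 1 holds a *phase* from $\{\mathit{run},\mathit{split},\mathit{left},\mathit{right}\}$. Component 2 holds the machine state and the head position. The remaining components hold the tape cells.

- In phase *run*, moves perform the existential transitions. Their active components are 1, 2 and the scanned cell.
- In a universal state, a move changes the phase from *run* to *split*.
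- The only fork changes *split* to *left* and *right*.
- In these two phases, moves perform the first or second transition, respectively, and return to phase *run*.

The target is the accepting configuration in phase *run*. This network has polynomial size, is terminating, and accepts iff the machine does.

Fix $0<\varepsilon<1$ and let $K=k^{\lceil2/\varepsilon\rceil}$. We use the gadget with its $O(K^2)$ original operators, so $\Pi(\Gamma,K)$ can be built in polynomial time. Including the initial fork, we have $|F|=2$. Each $Z_j$ thus has five values, and the $k$ other variables have $O(k)$ values each.

Now replace every variable by the bits of a binary code. For large $k$, the number of binary variables is
$$n=3(38K+12)+O(k\log k)\le115K .$$
The optimal plan cost remains 1, and both cases of Theorem 1 carry over.

- A valid potential of dimension at most $K$ over the bits, restricted to proper codes, is a valid potential of dimension at most $K$ for $\Pi(\Gamma,K)$. So if $\Gamma$ accepts, dimension $K\ge n/115$ is blind.
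- Decode every unused bit pattern as $\bot$. This maps transitions of the new task to transitions of $\Pi(\Gamma,K)$ with the same operator. If $\Gamma$ rejects, composing (3) with the decoding therefore gives a valid potential with initial value 1. Its dimension is $O(k\log k)\le k^2\le n^\varepsilon$ for large $k$.

Since EXPTIME is closed under complement, we obtain:

**Theorem 4.** *Given a task and a number $k$, deciding whether $h_k>0$ is EXPTIME-complete. For every fixed $0<\varepsilon<1$, the problem $\mathrm{Gap}(n^\varepsilon,n/115)$ is EXPTIME-hard on tasks with $n$ binary variables and an optimal plan of length 1.*

As P differs from EXPTIME, no polynomial-time algorithm approximates the least perfect dimension within a factor of $n^{1-\delta}$, for any fixed $\delta>0$. Dimension $n$ always gives $h^*$, which can be computed in polynomial space. So unless PSPACE equals EXPTIME, the intermediate dimensions are harder to evaluate than the perfect heuristic.

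## Relation to Cost Partitioning and Dead-End Detection

Transition cost partitioning (Keller et al. 2016) divides the cost of each transition among several abstractions. PHB (Theorem 7) show that, with negative shares allowed, the optimal partitioning has the same value in a given state as the best valid potential whose features are the abstract states. For the projections to at most $k$ variables, this value is $h_k$. Theorems 3 and 4 therefore also limit the approximation of optimal transition cost partitioning over these projections.

The two time bounds have a version without zero-cost operators. Delete the shortcut from $\Pi(\Gamma,K)$ and give all other operators cost 1. The task becomes unsolvable.

If $\Gamma$ rejects, every positive multiple of (3) is valid, so $h_k=\infty$. If $\Gamma$ accepts, then $h_K$ is finite. Otherwise the unbounded LP would have an improving ray. Such a ray is a monotone, goal-aware potential of dimension at most $K$ with a positive initial value, which contradicts Proposition 3. The same argument applies after the binary encoding.

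The bounds of Theorems 3 and 4 thus also hold for deciding whether potential heuristics recognize the initial state of a unit-cost task as a dead end.

## Conclusion

We have shown that, in the worst case, the linear programs of PHB cannot be replaced by much cheaper approximations. For every fixed $k\ge2$, a positive estimate can require almost as many features as there are of size $k$, even if features of any larger constant size are allowed. On deterministic multi-tape Turing machines, deciding whether there is one takes time almost proportional to the number of constraints. With the dimension in the input, the problem is EXPTIME-complete.

These results leave room for methods that work well on benchmarks. They also concern consistency in all states, so they do not directly cover variants that first prune unreachable states. Two questions remain open. Our bounds for fixed dimension use variables with large domains, and we do not know the exact exponent for binary variables. The time bound also matches only the size of the LP, and the time needed to solve it may be larger still.

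## References

Aboulker, P.; Fiorini, S.; Huynh, T.; Macchia, M.; and Seif, J. 2019. Extension complexity of the correlation polytope. *Operations Research Letters* 47(1).

Adachi, A.; Iwata, S.; and Kasai, T. 1984. Some combinatorial game problems require $\Omega(n^k)$ time. *JACM* 31(2).

Bäckström, C., and Nebel, B. 1995. Complexity results for SAS$^+$ planning. *Computational Intelligence* 11(4).

Berkholz, C. 2013. Lower bounds for existential pebble games and $k$-consistency tests. *Logical Methods in Computer Science* 9(4).

Chandra, A. K.; Kozen, D. C.; and Stockmeyer, L. J. 1981. Alternation. *JACM* 28(1).

Cook, S. A. 1971. Characterizations of pushdown machines in terms of time-bounded computers. *JACM* 18(1).

Dold, S., and Helmert, M. 2024. Higher-dimensional potential heuristics: Lower bound criterion and connection to correlation complexity. In *Proc. ICAPS*.

Dold, S., and Helmert, M. 2026. Compact representatives of potential heuristics. In *ICAPS Workshop HSDIP*.

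Faenza, Y.; Muñoz, G.; and Pokutta, S. 2022. New limits of treewidth-based tractability in optimization. *Mathematical Programming* 191.

Fišer, D., and Steinmetz, M. 2024. Towards feasible higher-dimensional potential heuristics. In *Proc. ICAPS*.

Helmert, M.; Sievers, S.; Rovner, A.; and Corrêa, A. B. 2022. On the complexity of heuristic synthesis for satisficing classical planning: Potential heuristics and beyond. In *Proc. ICAPS*.

Hennie, F. C., and Stearns, R. E. 1966. Two-tape simulation of multitape Turing machines. *JACM* 13(4).

Keller, T.; Pommerening, F.; Seipp, J.; Geißer, F.; and Mattmüller, R. 2016. State-dependent cost partitionings for Cartesian abstractions in classical planning. In *Proc. IJCAI*.

Minsky, M., and Papert, S. 1969. *Perceptrons*. MIT Press.

O'Donnell, R., and Servedio, R. A. 2010. New degree bounds for polynomial threshold functions. *Combinatorica* 30(3).

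Pippenger, N., and Fischer, M. J. 1979. Relations among complexity measures. *JACM* 26(2).

Pommerening, F., and Helmert, M. 2015. A normal form for classical planning tasks. In *Proc. ICAPS*.

Pommerening, F.; Helmert, M.; and Bonet, B. 2017. Higher-dimensional potential heuristics for optimal classical planning. In *Proc. AAAI*.

Pommerening, F.; Helmert, M.; Röger, G.; and Seipp, J. 2015. From non-negative to general operator cost partitioning. In *Proc. AAAI*.

Purbhoo, K. 2008. A Nullstellensatz for amoebas. *Duke Mathematical Journal* 141(3).

Radzik, T. 1998. Fractional combinatorial optimization. In *Handbook of Combinatorial Optimization*. Kluwer.

Sherstov, A. A. 2013. The intersection of two halfspaces has high threshold degree. *SIAM Journal on Computing* 42(6).

Steinmetz, M., and Hoffmann, J. 2018. LP heuristics over conjunctions: Compilation, convergence, nogood learning. In *Proc. IJCAI*.
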